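# Order Barriers for Multiplier Updates in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the differential equation of an optimal control problem is handled by a multiplier and a penalty constant $c$, the error after $k$ steps of Hestenes' rule is $O(c^{-k})$. This is compared with all *pointwise* rules. Such a rule is a fixed elementary formula in time, the problem data, earlier iterates and their derivatives, with arbitrary constants meromorphic in $1/c$. For an explicit convex linear-quadratic problem with $n\ge 3k+2$ states, no pointwise rule has higher order as $c\to\infty$, even if the penalty changes between steps. For analytic free endpoint problems that satisfy the second-order sufficient conditions and have a nonsingular reduced state Hessian, the worst-case number of fixed-penalty minimizations needed for order $m$ is $n\log(1+m/n)$, up to absolute constant factors.

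**Key Words.** Optimal control, multiplier methods, lower bounds, order of accuracy, differential Galois theory.

## 1. Introduction

The multiplier method of Hestenes (Ref. 1) replaces an optimal control problem by a sequence of unconstrained minimizations. Between them, the multiplier is changed by an explicit formula at each instant of time. Glad (Ref. 2) described the admissible penalty constants $c$ by a Riccati equation and proved linear convergence. His argument gives the contraction factor $O(1/c)$. Related estimates are due to Bertsekas (Ref. 3) in finite dimensions and to Hager (Ref. 4) for problems with control constraints. Second-order updates are faster (Ref. 5), but in optimal control they require the solution of a further boundary-value problem. The question studied here is how much can be gained from a better explicit formula.

Lower bounds such as those of Nemirovsky (Ref. 6) do not answer this question. They concern methods that know an operator only through its values, whereas an updating rule may use the coefficients of the problem and may multiply, divide, and differentiate the iterates. The theory originating with Liouville (Refs. 7 and 8) covers such operations, but it excludes only exact solutions. Approximations whose order doubles with each layer of integrations go back to Fer (Ref. 9), and Heo *et al.* (Ref. 10) relate them to the derived series of a Lie algebra. In those constructions, the number of integrations per layer is unrestricted. A minimization, in contrast, introduces only $2n$ constants of integration, where $n$ is the number of states. This restriction is the source of the bounds below.

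The class of rules is defined in Section 2, and a test problem is constructed in Section 3. Section 4 shows that Hestenes' rule has exactly the best order in this class for the first $(n-2)/3$ steps. Section 5 determines the cost of every order $m$ up to constant factors, uniformly in $n$ and $m$, for a fixed penalty and a nonsingular reduced state Hessian. All results concern large penalties and a given number of steps.

## 2. Problem Formulation

The problem is to minimize

$$\int_0^T L(x,u,t)\,dt+F(x(T)),\qquad \dot x=f(x,u,t),\qquad x(0)=a\in\mathbb R^n. \tag{1}$$

Put $H=L+p^Tf$. Along an extremal $(\bar x,\bar u,\bar p)$, define

$$A=f_x-f_uH_{uu}^{-1}H_{ux},\qquad R=f_uH_{uu}^{-1}f_u^T,\qquad Q=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}.$$

The matrix $Q$ is the reduced state Hessian. The problem is called *regular* if the following conditions hold.

(i) $L$, $f$, $F$ are real analytic in all arguments.

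(ii) $H_{uu}>0$ on $[0,T]$.

(iii) The equation $-\dot S=Q+A^TS+SA-SRS$, $S(T)=F_{xx}$, has a solution on $[0,T]$.

The augmented functional is

$$J(x,u,p,c)=\int_0^T\{L+p^T(f-\dot x)+(c/2)|f-\dot x|^2\}\,dt+F(x(T)),\qquad x(0)=a.$$

Put $\xi=p+c(f-\dot x)$ and $z=(x,\xi)$. After $u$ is eliminated from $H_u(x,u,\xi,t)=0$, the Euler equations of $J$ read

$$\dot z=G(t,z)-c^{-1}Nz+c^{-1}(p,0),\qquad b(z)=0. \tag{2}$$

Here $G=(f,-H_x^T)$ and $b(z)=(x(0)-a,\ \xi(T)-F_x^T(x(T)))$. With $\bar z=(\bar x,\bar p)$,

$$N=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad \mathcal H(t):=G_z(t,\bar z)=\begin{bmatrix}A&-R\\-Q&-A^T\end{bmatrix}.$$

By (iii), the linearization of (2) at $\bar z$ and $c^{-1}=0$ is uniquely solvable. The implicit function theorem gives a unique solution near $\bar z$, analytic in the small quantities $c^{-1}$ and $c^{-1}p$. It is a strict local minimizer of $J$, because the second-variation argument of Ref. 2, Section 3, applies along it by continuity. A *minimization* is understood to return this solution and its control.

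Hestenes' rule is $p^{(j+1)}=\xi^{(j)}$. Since $p=\bar p$ gives $z=\bar z$, one has $\|\xi-\bar p\|\le Cc^{-1}\|p-\bar p\|$ in the supremum norm. With large penalties $c_0,\dots,c_{k-1}$, it follows that

$$\|p^{(k)}-\bar p\|=O\big(1/(c_0c_1\cdots c_{k-1})\big). \tag{3}$$

To compare other rules with (3), all penalties are made to depend on one parameter $\varepsilon\downarrow0$.

**Definition 2.1.** A *pointwise method of length $k$* consists of penalties $c_j=1/\varepsilon_j$, $0\le j<k$, and multipliers $p^{(0)},\dots,p^{(k)}$, with the following properties. The result of minimizing $J(\cdot,\cdot,p^{(j)},c_j)$ is denoted by $z^{(j)},u^{(j)}$.

(a) Each $\varepsilon_j$ is an analytic function of $\varepsilon$ that vanishes at $0$ and is positive for small $\varepsilon>0$.

(b) Each $p^{(j)}$ is formed from $t$, constants, and the $z^{(i)},u^{(i)}$ with $i<j$, by a finite list of operations that does not depend on $\varepsilon$. The operations are arithmetic, $d/dt$, $\exp$, $\log$, taking a root of a nonzero polynomial, and evaluating $L,f,F$ or their partial derivatives.

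(c) A constant is any function of $\varepsilon$ alone that is meromorphic at $0$. It may depend on the problem in any way.

(d) The multipliers are analytic in $(t,\varepsilon)$ near $[0,T]\times\{0\}$; for linear-quadratic problems, a pole at $\varepsilon=0$ is permitted. All intermediate quantities are meromorphic near $(t_0,0)$ for some $t_0\in[0,T]$.

The method has *order at least $m$* if $\|p^{(k)}-\bar p\|=O(\varepsilon^m)$. It has *fixed penalty* if all $\varepsilon_j=\varepsilon$.

Endpoint values and inner products of iterates are constants in this sense. Subject to (c) and (d), the definition therefore includes step size rules, conjugate gradient, Anderson and quasi-Newton updates, extrapolation in $c$, and secant formulas applied separately at each $t$. The constants may even be chosen with knowledge of $\bar p$. An update may not take an indefinite integral or solve a differential equation.

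## 3. A Linear-Quadratic Test Problem

**Example 3.1.** Let $b_1,\dots,b_\nu$ be the vectors $e_\alpha+e_\beta\in\mathbb R^n$, $\alpha\le\beta$, and put

$$w_i(t)=(t+2i+1)(t+2i+2),\qquad 0\le i\le \nu.$$

Minimize

$$\frac12\int_0^1\Big\{\frac{|x|^2}{w_0}+\sum_{i=1}^\nu w_iu_i^2\Big\}dt,\qquad \dot x=\sum_{i=1}^\nu b_iu_i,\qquad x(0)=e_1 .$$

This problem is regular, $Q>0$, and $J$ is strictly convex for every $c>0$. Moreover, $G(t,z)=\mathcal H(t)z$, where

$$\mathcal H=\sum_{i=0}^\nu \frac{X_i}{w_i},\qquad X_0=\begin{bmatrix}0&0\\-I&0\end{bmatrix},\qquad X_i=\begin{bmatrix}0&-b_ib_i^T\\0&0\end{bmatrix}\quad(i\ge1). \tag{4}$$

Let $Y(t,e)=Y_0(t)+eY_1(t)+\cdots$ solve $\dot Y=(\mathcal H-eN)Y$, $Y(0,e)=I$. This matrix is symplectic, and

$$\bar z=Y_0\kappa,\qquad \kappa=(e_1,\bar p(0)).$$

Fix a pointwise method for this problem, and put $Y^{(j)}=Y(t,\varepsilon_j)$. The lower bounds come from derivations that annihilate everything the method has computed but do not annihilate $\bar p$.

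Let $\mathcal F$ be a differential field with constants $\mathbb C$ that contains the meromorphic germs at $t_0$, and in which every inhomogeneous linear differential equation is solvable. Such a field is obtained by repeated Picard–Vessiot extension. Expansion in $\varepsilon$ places all quantities of the method in $\mathcal F((\varepsilon))$. Let $v$ denote the order in $\varepsilon$, with the minimum taken over the entries of a vector or matrix. Write

$$\mathfrak o=\mathbb C[[\varepsilon]],\qquad \mathfrak g=\mathfrak{sp}(2n,\mathbb C),\qquad \mathfrak g_{\mathfrak o}=\mathfrak{sp}(2n,\mathfrak o).$$

Let $\mathfrak L$ be the set of derivations $D$ of $\mathcal F((\varepsilon))$ with the following properties.

(D1) $D$ commutes with $d/dt$ and annihilates $t$ and $\mathbb C((\varepsilon))$.

(D2) $v(Dy)\ge v(y)$ for all $y$.

(D3) $Dy=y\,D\phi$ whenever $\dot y=y\dot\phi$.

This set is a Lie algebra over $\mathfrak o$. By (D1), $DY_0$ and $DY^{(j)}$ satisfy the same equations as $Y_0$ and $Y^{(j)}$. Hence

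$$DY_0=Y_0\rho(D),\qquad DY^{(j)}=Y^{(j)}\sigma_j(D),$$

with $\rho(D)$ and $\sigma_j(D)$ independent of $t$. By (D2) and the symplectic identity, they lie in $\mathfrak g_{\mathfrak o}$. The maps $\rho$ and $\sigma_j$ are $\mathfrak o$-linear Lie homomorphisms.

**Lemma 3.1.** One has $\rho(\mathfrak L)=\mathfrak g_{\mathfrak o}$ and $\rho(\ker\sigma_j)\supset\varepsilon_j\mathfrak g_{\mathfrak o}$.

**Proof.** For $X,X'\in\mathfrak g$, Lemma 7.2 in Appendix A gives $D(X,X')\in\mathfrak L$ with

$$\rho(D(X,X'))=X,\qquad \sigma_j(D(X,X'))\equiv X+\varepsilon_jX'\pmod{\varepsilon_j^2}.$$

This proves the first claim.

Let $\mathfrak L'$ be the $\mathfrak o$-span of the $D(X,0)$. On $\mathfrak L'$, one has $\rho\equiv\sigma_j$ modulo $\varepsilon$, and $\sigma_j(\mathfrak L')=\mathfrak g_{\mathfrak o}$ by Nakayama's lemma. Given $X$, choose $D'\in\mathfrak L'$ with $\varepsilon_j\sigma_j(D')=\sigma_j(D(0,X))$. Then $D=\varepsilon_jD'-D(0,X)$ lies in $\ker\sigma_j$, and $\rho(D)/\varepsilon_j\equiv X$ modulo $\varepsilon$. Nakayama's lemma gives the second claim. □

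Define the subalgebras

$$\mathfrak L_j=\{D\in\mathfrak L:\ Dz^{(i)}=0\text{ for }i<j\},\qquad 0\le j\le k.$$

**Lemma 3.2.** The following statements hold for $0\le j<k$.

(a) $\mathfrak L_j/\mathfrak L_{j+1}$ is generated over $\mathfrak o$ by at most $2n$ elements.

(b) $[\mathfrak L_{j+1}\cap\ker\sigma_j,\ \mathfrak L_j]\subset\mathfrak L_{j+1}$.

(c) $[\mathfrak L_j\cap\ker\sigma_j,\ \mathfrak L_j\cap\ker\sigma_j]\subset\mathfrak L_{j+1}$.

(d) If the method has order at least $m$, then $v(\rho(D)\kappa)\ge m$ for all $D\in\mathfrak L_k$.

**Proof.** The kernel of any $D\in\mathfrak L$ is closed under the operations of Definition 2.1. For $\exp$ and $\log$ this is (D3), and the problem functions are rational. Also, $u^{(i)}$ is rational in $t$ and $z^{(i)}$. Thus $Dp^{(j)}=0$ for $D\in\mathfrak L_j$, including the case $j=k$.

For $j<k$ and $D\in\mathfrak L_j$, applying $D$ to (2) now gives

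$$Dz^{(j)}=Y^{(j)}\chi_j(D),$$

with $\chi_j(D)$ independent of $t$. The map $\chi_j$ is $\mathfrak o$-linear with kernel $\mathfrak L_{j+1}$. By (D2), its image lies in $\varepsilon^{v(z^{(j)})}\mathfrak o^{2n}$. This proves (a).

For $D_1,D_2\in\mathfrak L_j$,

$$\chi_j([D_1,D_2])=\sigma_j(D_1)\chi_j(D_2)-\sigma_j(D_2)\chi_j(D_1),$$

which gives (b) and (c).

For $D\in\mathfrak L_k$, one has $v(D\bar p)=v(D(\bar p-p^{(k)}))\ge m$. Since $\bar x=-w_0\dot{\bar p}$, it follows that $v(D\bar z)\ge m$. The identity $D\bar z=Y_0\rho(D)\kappa$ proves (d). □

For a submodule $M\subset\mathfrak g_{\mathfrak o}$ and an integer $d\ge0$, define the subspace

$$M[d]=\{X\bmod\varepsilon:\ X\in\mathfrak g_{\mathfrak o},\ \varepsilon^dX\in M\}\subset\mathfrak g .$$

Since $\mathfrak o$ is a principal ideal domain, a bound on the number of generators passes to submodules and quotients. In particular, (a) survives intersection with a fixed submodule and application of $\rho$. For the same reason, if $M'\subset M$ and $M/M'$ has at most $2n$ generators, then

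$$\dim M[d]-\dim M'[d]\le 2n. \tag{5}$$

## 4. Optimality of Hestenes' Rule in High Dimension

The first result matches the estimate (3).

**Theorem 4.1.** Let $n\ge3k+2$. For every pointwise method of length $k$ applied to Example 3.1, there is a $\gamma>0$ such that

$$\|p^{(k)}-\bar p\|\ge\gamma/(c_0c_1\cdots c_{k-1})$$

for all sufficiently small $\varepsilon>0$.

**Proof.** Put $s_j=v(\varepsilon_j)$ and $d_j=s_0+\dots+s_{j-1}$. Define

$$U_j=\rho(\mathfrak L_j)[d_j],\qquad V_j=\{X\in\rho(\mathfrak L_{j+1}\cap\ker\sigma_j)[s_j]:\ X\kappa=0\}.$$

Lemma 3.1 gives $U_0=\mathfrak g$ and $\rho(\ker\sigma_j)[s_j]=\mathfrak g$. Apply (5) $j+1$ times, and add the $2n$ conditions $X\kappa=0$. The result is

$$\operatorname{codim}V_j\le2n(j+2)\le2n(k+1). \tag{6}$$

By Lemma 3.2(b), $[V_j,U_j]\subset U_{j+1}$. Since $V_j\kappa=0$, the subspaces $E_j=U_j\kappa$ satisfy

$$E_0=\mathbb C^{2n},\qquad V_jE_j\subset E_{j+1}.$$

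It will be shown that $\dim E_j\ge q:=\lceil2n/3\rceil$ for all $j\le k$. Suppose that $\dim E_j\ge q>\dim E_{j+1}$. Choose a subspace $E\subset E_j$ of dimension $q$. Choose also a subspace $E'$ of dimension $2n-q+1$ that is orthogonal to $E_{j+1}$ for the symplectic form $\omega$.

The map $X\mapsto\omega(X\cdot,\cdot)$ identifies $\mathfrak g$ with the dual of $\operatorname{Sym}^2\mathbb C^{2n}$. Under it, $V_j$ annihilates the image of $E\otimes E'$ in $\operatorname{Sym}^2\mathbb C^{2n}$. The kernel of the symmetrization on $E\otimes E'$ is $\bigwedge^2(E\cap E')$. Therefore,

$$\operatorname{codim}V_j\ge q(2n-q+1)-\frac{q(q-1)}2=\frac{q(4n+3-3q)}2\ge\frac{n(2n+3)}3,$$

where the last step uses $2n\le 3q\le2n+3$. Together with (6), this gives $n\le3k+3/2$, a contradiction.

Hence $E_k\ne0$, and some $D\in\mathfrak L_k$ has $v(\rho(D)\kappa)=d_k$. By Lemma 3.2(d), the expansion of $p^{(k)}-\bar p$ has a nonzero term of degree at most $d_k$. Since $v(\varepsilon_0\cdots\varepsilon_{k-1})=d_k$, the theorem follows. □

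**Corollary 4.1.** For no $k\ge1$ is there a fixed-penalty pointwise method of length $k$ whose error is $o(c^{-k})$ on convex linear-quadratic problems of every dimension.

## 5. Number of Minimizations Needed for a Given Order

When $k$ is large compared with $n$, higher orders become possible. The next theorem limits their growth.

**Theorem 5.1.** There is an absolute constant $C\ge2$ with the following property. Suppose that a pointwise method of length $k\ge1$ has order at least $m$ on Example 3.1. Let $s$ be the sum of $v(\varepsilon_j)$ over the distinct functions among $\varepsilon_0,\dots,\varepsilon_{k-1}$, so that $s=1$ for a fixed penalty. Then

$$m\le s\,n\,C^{1+k/n}.$$

**Proof.** Let $\mathfrak A=\bigcap_j\ker\sigma_j$. The kernels are ideals, so $\mathfrak A$ contains the iterated bracket of those belonging to the distinct $\varepsilon_j$. Since $[\mathfrak g,\mathfrak g]=\mathfrak g$, Lemma 3.1 gives $\rho(\mathfrak A)\supset\varepsilon^s\mathfrak g_{\mathfrak o}$.

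Put $P_j=\rho(\mathfrak A\cap\mathfrak L_j)$. By Lemma 3.2, $[P_j,P_j]\subset P_{j+1}$, and $P_j/P_{j+1}$ has at most $2n$ generators. Induction gives $P_k\supset\varepsilon^{2^ks}\mathfrak g_{\mathfrak o}$, and so $m\le2^ks$ by Lemma 3.2(d). This proves the theorem for $n<676$.

For $n\ge676$, embed $\mathfrak{sl}_n$ in $\mathfrak g$ by $X\mapsto\operatorname{diag}(X,-X^T)$, and put

$$M_j=P_j\cap\varepsilon^s\mathfrak{sl}_n(\mathfrak o),\qquad \lambda(M_j)=\dim_{\mathbb C}\mathfrak{sl}_n(\mathfrak o)/M_j .$$

Then $\lambda(M_0)=s(n^2-1)$. Lemma 8.3 in Appendix B gives

$$\lambda(M_k)\le sn^2\,192^{\,1+1352k/n}.$$

The map $X\mapsto Xe_1$ sends $\mathfrak{sl}_n(\mathfrak o)$ onto $\mathfrak o^n$. By Lemma 3.2(d), it sends $M_k$ into $\varepsilon^m\mathfrak o^n$. Hence $\lambda(M_k)\ge nm$, and the result follows. □

A matching method is constructed next. Its doubling step is the Newton iteration for fundamental matrices used in power series computation (Ref. 11). The additional observation is that one minimization can do the work of $2n$ integrations.

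**Theorem 5.2.** Let the problem be regular, with $Q(t)$ nonsingular on $[0,T]$. For all integers $i,j\ge0$, there is a fixed-penalty pointwise method of length $(2n+1)(j+1)+i$ and order at least $(i+1)2^j$. Its constants are computed from $c$, the data, and endpoint values of known functions.

**Proof.** Put $m=(i+1)2^j$. All functions below are analytic in $(t,\varepsilon)$ and are needed only modulo $\varepsilon^m$.

The first minimization uses $p=0$ and returns $z^0=\bar z+O(\varepsilon)$. Put $\mathcal H_\varepsilon=G_z(t,z^0)-\varepsilon N$ and $B=b'(z^0)$. The lower block row of $\mathcal H_\varepsilon$ is $(-Q_\varepsilon,-A_\varepsilon^T)$, with $Q_\varepsilon$ invertible. For $z=z^0+O(\varepsilon)$, finitely many pointwise Newton steps on $H_u=0$ give $G(t,z)$ and $G_z(t,z)$ modulo $\varepsilon^m$.

For a known function $w$, let $\Lambda w$ solve $\dot y=\mathcal H_\varepsilon y+(w,0)$, $By=0$. By (2), a minimization with $p=\varepsilon^mw$ returns a $z$ with

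$$\varepsilon^{-m-1}(z-z^0)=\Lambda w+O(\varepsilon^{m+1}).$$

One minimization also solves the general problem

$$\dot y=\mathcal H_\varepsilon y+\phi,\qquad By=\beta,\qquad \phi=(\phi_1,\phi_2). \tag{7}$$

To see this, take a cubic vector polynomial $\eta$ and put

$$\tilde y=\big(Q_\varepsilon^{-1}(\phi_2-\dot\eta-A_\varepsilon^T\eta),\ \eta\big).$$

This function satisfies the second block equation of (7). The endpoint values of $\eta$ and $\dot\eta$ can be chosen to give $B\tilde y=\beta$. If $w$ is the first block of $\mathcal H_\varepsilon\tilde y+\phi-\dot{\tilde y}$, then $y=\tilde y+\Lambda w$ solves (7).

With $\phi=0$, therefore, $2n$ minimizations give the fundamental matrix $\Psi$ of $\mathcal H_\varepsilon$ with $B\Psi=I$. It is invertible also at $\varepsilon=0$. If $y$ solves (7) with forcing term $\Psi\phi$, then $\Psi^{-1}y$ is a primitive of $\phi$. From now on, the integral of a known $2n$-vector costs one minimization.

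A pair $(z,\Phi)$ is said to have accuracy $(d,l)$ if $\Phi$ is invertible at $\varepsilon=0$ and

$$z-\bar z=O(\varepsilon^d),\qquad \dot\Phi-\mathcal H\Phi=O(\varepsilon^l).$$

The pair $(z^0,\Psi)$ has accuracy $(1,1)$ and has cost $2n+1$ minimizations. Two steps improve it.

*Step I, one minimization.* Assume $d\ge l$. Replace $z$ by $z+\delta$, where

$$\delta=\Phi\Big(\zeta+\int_0^t\Phi^{-1}(G(\cdot,z)-\dot z)\Big)$$

and the constant $\zeta$ is determined by $b(z)+b'(z)\delta=0$. Then $\delta=O(\varepsilon^d)$. The new error $h=z+\delta-\bar z$ satisfies $b'(\bar z)h=O(\varepsilon^{2d})$ and

$$\dot h-\mathcal Hh=G(t,z)-G(t,\bar z)-\mathcal H(z-\bar z)+(\dot\Phi\Phi^{-1}-\mathcal H)\delta=O(\varepsilon^{d+l}).$$

The accuracy becomes $(d+l,l)$.

*Step II, $2n$ minimizations.* Assume $d\ge2l$. Put $\Delta=\Phi^{-1}(G_z(t,z)\Phi-\dot\Phi)=O(\varepsilon^l)$, and replace $\Phi$ by $\Phi_+=\Phi(I+\int_0^t\Delta)$. Then

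$$\dot\Phi_+-G_z(t,z)\Phi_+=-\Phi\Delta\int_0^t\Delta=O(\varepsilon^{2l}).$$

The accuracy becomes $(d,2l)$.

Performing Steps I and II alternately, $j$ times each, gives accuracy $(2^j,2^j)$. After $i$ further applications of Step I, the second block of $z$ equals $\bar p+O(\varepsilon^m)$. It is taken as the final multiplier. □

With $j=1$, the order is $2(k-4n-1)$, which exceeds $k$ for $k\ge8n+3$. Thus the range of $k$ in Theorem 4.1 is of the correct size.

Let $k_n(m)$ be the least $k\ge1$ such that every regular problem with $n$ states and nonsingular $Q$ has a fixed-penalty pointwise method of length $k$ and order at least $m$.

**Theorem 5.3.** There are absolute constants $C_1,C_2>0$ such that, for all integers $n,m\ge1$,

$$C_1\,n\log(1+m/n)\le k_n(m)\le C_2\,n\log(1+m/n).$$

**Proof.** For $m\le n$, Hestenes' rule gives $k_n(m)\le m\le n\log_2(1+m/n)$. For $m>n$, use Theorem 5.2 with $i=n-1$ and $j=\lceil\log_2(m/n)\rceil$.

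For the lower bound, put $k=k_n(m)$. If $m\ge C^2n$, Theorem 5.1 gives $k\ge(n/2)\log_C(m/n)$, which suffices. Suppose that $m<C^2n$. By Theorem 4.1, either $k\ge m$ or $n<3k+2\le5k$. In both cases,

$$k\ge m/(5C^2)\ge n\log(1+m/n)/(5C^2).\qquad\square$$

## 6. Conclusions

Among pointwise rules, the gain of one power of $1/c$ per minimization, which underlies Theorem 5.3 of Ref. 2, cannot be improved independently of the dimension. This remains true with unlimited memory, full knowledge of the data, and changing penalties.

For regular problems with $n$ states and nonsingular $Q$, the first improvement occurs after more than $(n-2)/3$ and at most $8n+3$ minimizations. For $k\ge n$, the best fixed-penalty order lies between constant multiples of $ne^{C'k/n}$ and $ne^{C''k/n}$, with absolute constants $C',C''>0$.

The constants have not been optimized. The method of Theorem 5.2 differentiates its iterates and serves to show sharpness; no claim is made about its numerical merit. The limit $k\to\infty$ at a given finite $c$ is not addressed.

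## 7. Appendix A: Construction of the Derivations

The following standard facts are used. The first three are in Ref. 7, and the last is in Ref. 12.

(i) The Galois group of a linear system over $\mathbb C(t)$ is a linear algebraic group, acting on a fundamental matrix $Y$ from the right. The Galois correspondence holds. In particular, the fixed field is $\mathbb C(t)$, and restriction to a Picard–Vessiot subextension is surjective.

(ii) Each $X$ in the Lie algebra of this group defines a derivation of $\mathbb C(t)(Y)$ over $\mathbb C(t)$ that commutes with $d/dt$ and sends $Y$ to $YX$.

(iii) For a Fuchsian system, the monodromy group is Zariski dense in the Galois group.

(iv) A closed subgroup of a linear algebraic group is the stabilizer of a line in some rational representation.

The second half of the next proof is an instance of the isomonodromy test of parameterized Galois theory (Ref. 13).

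**Lemma 7.1.** The Galois group of $\mathbb C(t)(Y_0,Y_1)$, acting on $Y_0+eY_1$, is $\mathrm{Sp}(2n,\mathbb C[e]/(e^2))$.

**Proof.** Let $\Gamma\subset\mathrm{Sp}(2n,\mathbb C)$ be the Galois group of $Y_0$. By (4), the system has simple poles at $-2i-1$ and $-2i-2$, with nilpotent residues $X_i$ and $-X_i$. At infinity, $\mathcal H=O(t^{-2})$. The monodromy group is therefore generated by unipotent matrices.

Write $\Gamma$ as the stabilizer of a line $\mathbb Cy_0$ in a representation $\pi$ of $\mathrm{Sp}(2n,\mathbb C)$. By (iii), $\Gamma$ fixes $y_0$. Hence $y=\pi(Y_0)y_0$ is a rational solution of $\dot y=d\pi(\mathcal H)y$. A pole of $y$ would require a nonzero eigenvalue of a residue. So $y$ is a polynomial, and the behavior at infinity forces it to be constant. Taking residues gives $d\pi(X_i)y_0=0$ for all $i$.

The matrices $b_ib_i^T$ span the symmetric matrices, so the $X_i$ with $i\ge1$ span the upper right block of $\mathfrak g$. Two brackets with $X_0$ give the lower left block, and these two blocks generate $\mathfrak g$. Thus $\Gamma=\mathrm{Sp}(2n,\mathbb C)$.

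The Galois group of $(Y_0,Y_1)$ maps onto $\Gamma$. The kernel consists of the matrices $I+eX$ with $X$ in a $\Gamma$-invariant subspace of $\mathfrak g$. Since $\mathfrak g$ is simple, it suffices to exclude a trivial kernel.

If the kernel is trivial, $Y_1$ has entries in $\mathbb C(t)(Y_0)$. The equation

$$\dot\Xi=[\mathcal H,\Xi]-N \tag{8}$$

then has the solution $Y_1Y_0^{-1}$ over that field. Its solutions there form a finite-dimensional affine space on which $\Gamma$ acts algebraically. Complete reducibility gives a fixed point, that is, a rational solution $\Xi$.

Each $\operatorname{ad}X_i$ is nilpotent, so $\Xi$ has no finite poles. Comparison of degrees in (8) gives $\Xi=\Xi_0-tN$ with $\Xi_0$ constant. The residues at $-1$ and $-2$ give

$$[X_0,\Xi_0+N]=[X_0,\Xi_0+2N]=0.$$

This is impossible, since $[X_0,N]\ne0$. □

**Lemma 7.2.** For all $X,X'\in\mathfrak g$, there is a $D\in\mathfrak L$, acting coefficientwise on series in $\varepsilon$, with

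$$DY_0=Y_0X,\qquad DY_1=Y_1X+Y_0X'.$$

**Proof.** Lemma 7.1 and (ii) give a derivation of $\mathbb C(t)(Y_0,Y_1)$ with these values. It extends to $\mathcal F$ by the following standard argument.

Suppose that $D$ is defined on a differential subfield $\mathcal G$, has values in $\mathcal F$, and commutes with $d/dt$. Let $y\in\mathcal F$, and write $y_i=d^iy/dt^i$. If the $y_i$ are algebraically independent over $\mathcal G$, put $Dy_i=0$. Otherwise, take an irreducible relation $P(y_0,\dots,y_r)=0$ with $r$ minimal. Choose $\eta\in\mathcal F$ satisfying

$$P^D(y_0,\dots,y_r)+\sum_{i=0}^r\frac{\partial P}{\partial y_i}\,\frac{d^i\eta}{dt^i}=0,$$

where $P^D$ is obtained by applying $D$ to the coefficients. Put $Dy_i=d^i\eta/dt^i$ for $i<r$. The unique extension to the algebraic element $y_r$ satisfies the same formula. The commutator of $D$ and $d/dt$ vanishes on $\mathcal G(y_0,\dots,y_{r-1})$, and hence on the differential field $\mathcal G(y_0,\dots,y_r)$. Zorn's lemma completes the extension.

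Applied coefficientwise, $D$ satisfies (D1) and (D2). To obtain (D3), use the closedness of the form $dy/y-d\phi$, as in Ax (Ref. 14). Let $D_1,D_2$ satisfy (D1), and let $\dot y=y\dot\phi$ with $y\ne0$. The elements $\theta_i=D_iy/y-D_i\phi$ have zero time derivative, so they lie in $\mathbb C((\varepsilon))$. Hence

$$[D_1,D_2]y/y-[D_1,D_2]\phi=D_1\theta_2-D_2\theta_1=0.$$

Thus every commutator satisfies (D3). Every element $X+eX'$ of $\mathfrak g[e]/(e^2)$ is a sum of commutators. The corresponding sum of commutators of extended derivations is the required $D$. □

## 8. Appendix B: Chains of Lie Lattices

For a submodule $M$ of a given free $\mathfrak o$-module of finite rank, the *colength* is the complex dimension of the quotient. The notation $M[d]$ is used as in Section 3. By the elementary divisor theorem, a submodule of colength at most $\lambda$ satisfies

$$\operatorname{codim}M[d]\le\lambda/(d+1). \tag{9}$$

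Matrix units are denoted by $E_{\alpha\beta}$. The first proof degenerates a space of matrices to a Borel-fixed one, a device used for nilpotent spaces in Ref. 15.

**Lemma 8.1.** Let $r\ge1$ and $\mu\ge4r$. Let $W\subset\mathfrak{sl}_\mu(\mathfrak o)$ be a submodule with $\operatorname{codim}W[0]<r^2$. Then $W$ contains a matrix that is conjugate under $\mathrm{GL}_\mu(\mathfrak o)$ to a block diagonal matrix $\operatorname{diag}(I_r,Z')$.

**Proof.** A connected solvable group acting on a nonempty projective variety has a fixed point (Ref. 12). Hence the closure of the set of conjugates of $W[0]$ in the Grassmannian contains a subspace $U$ invariant under the upper triangular group. Such a subspace is spanned by diagonal matrices and matrix units.

Since $\operatorname{codim}U<r^2$, some $E_{\alpha'\beta'}$ with $\alpha'>\mu-r$ and $\beta'\le r$ lies in $U$. For distinct indices $\alpha,\beta$ in the middle range $r<\alpha,\beta\le\mu-r$,

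$$E_{\alpha\beta}=[[E_{\alpha\alpha'},E_{\alpha'\beta'}],E_{\beta'\beta}]\in U.$$

One more bracket gives $E_{\alpha\alpha}-E_{\beta\beta}\in U$. So $U$ contains all traceless matrices supported on the middle range, which has at least $r+1$ indices.

Reorder the indices so that these come first. Then $Z_0=\operatorname{diag}(I_r,-r,0,\dots,0)$ lies in $U$. For blocks of sizes $r$ and $\mu-r$, define

$$\Sigma(Z)=Z_{11}-I-Z_{12}(Z_{22}-I)^{-1}Z_{21}.$$

One has $\Sigma(Z_0)=0$. The derivative at $Z_0$ is $Z\mapsto Z_{11}$, which maps $U$ onto all $r\times r$ matrices.

By the implicit function theorem, every subspace close enough to $U$ contains a zero $\bar Z$ of $\Sigma$ near $Z_0$ at which the restricted derivative is onto. After a constant conjugation, $W[0]$ is such a subspace. Lift $\bar Z$ to $W$, together with $r^2$ directions on which the derivative is invertible. Hensel's lemma then gives $Z\in W$ with $\Sigma(Z)=0$ and $Z\equiv\bar Z$ modulo $\varepsilon$.

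The kernel of $Z-I$ is the graph of $-(Z_{22}-I)^{-1}Z_{21}$. The image of $Z-I$ is spanned by its last $\mu-r$ columns. These two modules are complementary modulo $\varepsilon$, because $\bar Z$ is near $Z_0$. They therefore decompose $\mathfrak o^\mu$, and both are invariant under $Z$. □

**Lemma 8.2.** Let $M$ be an $\mathfrak o$-subalgebra of $\mathfrak{sl}_{n_1+n_2}(\mathfrak o)$, and let $\mathfrak n_+,\mathfrak n_-$ be the two off-diagonal blocks for block sizes $n_1,n_2$. If the colengths of $M\cap\mathfrak n_\pm$ in $\mathfrak n_\pm$ have a finite sum $\lambda$, then $M$ has colength at most

$$(2+n_1/n_2+n_2/n_1)\lambda.$$

**Proof.** Choose real numbers $\theta_\alpha$ whose differences $\theta_\alpha-\theta_\beta$, $\alpha\ne\beta$, are distinct, nonzero, and less than $1/2$ in modulus. Give $\varepsilon^dE_{\alpha\beta}$ the weight $d+\theta_\alpha-\theta_\beta$. Call the part of least weight of a matrix its leading term.

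The colength of a submodule equals the codimension of the span of its leading terms among the polynomial matrices of the ambient module. If the bracket of two leading terms is nonzero, it is the leading term of the bracket.

For $\alpha,\beta$ in different blocks, let $d_{\alpha\beta}$ be the least $d$ such that $\varepsilon^dE_{\alpha\beta}$ is a leading term of $M\cap\mathfrak n_\pm$. These numbers have sum $\lambda$, so these positions contribute at most $\lambda$ to the colength of $M$.

Let $\alpha\ne\beta$ lie in one block and $\gamma$ in the other. Then $\varepsilon^{d_{\alpha\gamma}+d_{\gamma\beta}}E_{\alpha\beta}$ is a leading term of $M$. Averaging over $\gamma$ and summing over $\alpha,\beta$ shows that these positions contribute at most $(n_1/n_2+n_2/n_1)\lambda$.

Finally, $\varepsilon^{d_{\alpha\gamma}+d_{\gamma\alpha}}(E_{\alpha\alpha}-E_{\gamma\gamma})$ is a leading term of $M$. The edges $\{\alpha,\gamma\}$ of a spanning tree of the complete bipartite graph give a basis of the traceless diagonal matrices. So the diagonal contributes at most $\lambda$. □

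**Lemma 8.3.** Let $n\ge676$. Let $M_0\supset M_1\supset\cdots\supset M_k$ be submodules of $\mathfrak{sl}_n(\mathfrak o)$ such that $M_0$ has finite colength, $[M_j,M_j]\subset M_{j+1}$, and each $M_j/M_{j+1}$ has at most $2n$ generators. Then the colengths satisfy

$$\lambda(M_k)\le192^{\,1+1352k/n}\,\lambda(M_0).$$

**Proof.** Put $r=\lfloor n/12\rfloor$ and $l=\lfloor r^2/(4n)\rfloor$. Then $r\ge n/13$ and $r^2/(4n)\ge n/676\ge1$, so $l\ge n/1352$. By iteration, it suffices to prove

$$\lambda(M_k)\le192\lambda\quad\text{for }1\le k\le l,\qquad\text{where }\lambda=\lambda(M_0).$$

Divide the indices into three sets, each of size at least $4r$. Let $\mathcal I$ be one of them and $\mathcal I'$ its complement. Write $\mathfrak{sl}(\mathcal I)$ for the traceless matrices over $\mathfrak o$ supported on $\mathcal I\times\mathcal I$. Put $d=\lfloor2\lambda/r^2\rfloor$. By (9) and (5), applied inside $\mathfrak{sl}(\mathcal I)$,

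$$\operatorname{codim}(M_k\cap\mathfrak{sl}(\mathcal I))[d]<r^2/2+2nk\le r^2 .$$

Lemma 8.1 gives a $Z\in\mathfrak{sl}(\mathcal I)$ with $\varepsilon^dZ\in M_k$ that is conjugate to $\operatorname{diag}(I_r,Z')$. Apply this conjugation to the whole chain. It preserves the hypotheses and the colengths, and it fixes $\mathfrak{sl}(\mathcal I')$ elementwise.

Let $\mathcal J\subset\mathcal I$ be the $r$ indices of the identity block. Let $\mathfrak n_+$ and $\mathfrak n_-$ consist of the matrices supported on $\mathcal J\times\mathcal I'$ and $\mathcal I'\times\mathcal J$, respectively. On $\mathfrak n_\pm$, the map $\operatorname{ad}Z$ is multiplication by $\pm1$. Since $\varepsilon^dZ$ lies in every $M_j$,

$$\varepsilon^d(M_j\cap\mathfrak n_\pm)\subset M_{j+1}\cap\mathfrak n_\pm .$$

The quotient of $M_j\cap\mathfrak n_\pm$ by $M_{j+1}\cap\mathfrak n_\pm$ thus has at most $2n$ generators and is annihilated by $\varepsilon^d$. Its dimension is at most $2nd$. The colength of $M_k\cap\mathfrak n_\pm$ in $\mathfrak n_\pm$ is therefore at most

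$$\lambda+2nkd\le2\lambda .$$

Apply Lemma 8.2 to the subalgebra $M_k\cap\mathfrak{sl}(\mathcal J\cup\mathcal I')$. Since $r\le|\mathcal I'|\le13r$, its colength is at most $16\cdot4\lambda$. Consequently, $M_k\cap\mathfrak{sl}(\mathcal I')$ has colength at most $64\lambda$ in $\mathfrak{sl}(\mathcal I')$. This statement is unaffected by undoing the conjugation.

The three modules $\mathfrak{sl}(\mathcal I')$ together span $\mathfrak{sl}_n(\mathfrak o)$, because any two indices avoid one of the three sets. Hence $\lambda(M_k)\le192\lambda$. □

## References

1. Hestenes, M. R., *Multiplier and Gradient Methods*, Journal of Optimization Theory and Applications, Vol. 4, pp. 303–320, 1969.
2. Glad, S. T., *A Combination of Penalty Function and Multiplier Methods for Solving Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 28, No. 3, 1979.
3. Bertsekas, D. P., *Multiplier Methods: A Survey*, Automatica, Vol. 12, pp. 133–145, 1976.
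4. Hager, W. W., *Multiplier Methods for Nonlinear Optimal Control*, SIAM Journal on Numerical Analysis, Vol. 27, pp. 1061–1080, 1990.
5. Bertsekas, D. P., *On the Convergence Properties of Second-Order Multiplier Methods*, Journal of Optimization Theory and Applications, Vol. 25, No. 3, 1978.
6. Nemirovsky, A. S., *Information-Based Complexity of Linear Operator Equations*, Journal of Complexity, Vol. 8, pp. 153–175, 1992.
7. Van der Put, M., and Singer, M. F., *Galois Theory of Linear Differential Equations*, Springer, Berlin, 2003.
8. Khovanskii, A., and Tronsgard, A., *On Solvability of Linear Differential Equations in Finite Terms*, arXiv:2412.18062.
9. Fer, F., *Résolution de l'Équation Matricielle dU/dt = pU par Produit Infini d'Exponentielles Matricielles*, Bulletin de la Classe des Sciences, Académie Royale de Belgique, Vol. 44, pp. 818–829, 1958.
10. Heo, G., Ngotiaoco, T., Irie, K., Gershman, S. J., and Sabatini, B. L., *Why Depth Matters in Parallelizable Sequence Models: A Lie Algebraic View*, arXiv:2603.05573, 2026.
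11. Bostan, A., Chyzak, F., Ollivier, F., Salvy, B., Schost, É., and Sedoglavic, A., *Fast Computation of Power Series Solutions of Systems of Differential Equations*, Proceedings of the 18th ACM–SIAM Symposium on Discrete Algorithms, 2007.
12. Borel, A., *Linear Algebraic Groups*, Second Edition, Springer, New York, 1991.
13. Cassidy, P. J., and Singer, M. F., *Galois Theory of Parameterized Differential Equations and Linear Differential Algebraic Groups*, IRMA Lectures in Mathematics and Theoretical Physics, Vol. 9, 2007.
14. Ax, J., *On Schanuel's Conjectures*, Annals of Mathematics, Vol. 93, pp. 252–268, 1971.
15. Draisma, J., Kraft, H., and Kuttler, J., *Nilpotent Subspaces of Maximal Dimension in Semi-Simple Lie Algebras*, Compositio Mathematica, Vol. 142, pp. 464–476, 2006.
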